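# Learning Multi-Index Models in Polynomial Time with Convex Hyper-Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn a representation of the data can need far fewer samples than kernel methods. When the input distribution is arbitrary, it is unclear how much of this advantage is available in polynomial time. We study this question for multi-index models (MIMs), in the setting of hyper-kernel ridge regression (HKRR) with an analytic mother kernel such as the Gaussian. Given $m$ samples in dimension $D$, the global minimizer of the nonconvex HKRR problem is known to have excess risk nearly $D/m$. We introduce a convex form of HKRR that runs in polynomial time. Its excess risk is $m^{-3/5}$, up to logarithms, for every input distribution on the unit ball and all $m\ge D^5$. When $D$ is any fixed power of $m$, no fixed kernel does better than $m^{-1/2}$. We then show that the exponent $3/5$ is optimal among all polynomial-time estimators, assuming the hardness of a parallel pancakes problem. We prove this hardness for low-degree polynomial tests. The results extend to weaker source conditions and to wide and deep compositional models.

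## 1 Introduction

A leading explanation for the success of deep networks is that natural tasks are compositional, and that networks exploit this by learning a representation of their input [28]. The explanation has two parts. The **statistical** part says that the best fit in a compositional class predicts well from few samples. It has been established with no assumption on the input distribution beyond boundedness [2, 29]. The **computational** part says that an equally good predictor can be found efficiently. It has mostly been studied for Gaussian or similarly regular inputs [5].

Hyper-kernel ridge regression, as studied by Huang, Labarrière, De Vito, Poggio and Rosasco [17], shows the distance between the two parts. HKRR composes a fixed mother kernel with a linear map, and minimizes the ridge objective over both the map and the predictor. For MIMs with a source condition of order $\theta\in(0,1]$ and an infinitely smooth mother kernel, its global minimizer has excess risk $O(Dm^{-\zeta})$ for every $\zeta<\theta$, whatever the input distribution. The problem is nonconvex, however, and the algorithms of [17] are only known to reach critical points. This leaves open whether any efficient method attains that rate, or even improves on a fixed kernel.

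We address both questions for analytic mother kernels, including the Gaussian kernel used in the experiments of [17]. Call the *exponent* of a family of estimators the supremum of all $\zeta$ for which one of them has worst-case excess risk at most $\mathrm{poly}(D)\,m^{-\zeta}$. The picture is as follows.

| Estimators | Exponent | Value at $\theta=1$ | Reference |
|---|---|---|---|
| Fixed kernels | $\theta/(\theta+1)$ | $1/2$ | Theorem 2 |
| Polynomial time | $3\theta/(3\theta+2)$ | $3/5$ | Theorems 1 and 3 |
| Global HKRR minimizer | at least $\theta$ | $1$ | [17] |

Our main contribution is an estimator attaining the middle row. It builds polynomial features layer by layer from unlabeled inputs, and learns a linear map on these features by semidefinite programming. Its guarantee, and its advantage over every fixed kernel, are unconditional.

A second contribution is a matching lower bound for all polynomial-time estimators. This bound rests on a hardness hypothesis, which we state explicitly and verify for low-degree tests. Under it, no efficient method attains the rate of the global HKRR minimizer when $\theta>1/3$.

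Section 2 fixes notation and Section 3 defines the estimator. Section 4 states the results and Section 5 concludes. The proofs are in the appendices.

## 2 Background

**Statistical learning.** Let $\rho$ be a distribution of pairs $(x,y)\in\mathbb R^D\times\mathbb R$ with $\|x\|\le1$ and $|y|\le1$. Its input marginal is $\rho_X$ and its regression function is $f_*(x)=\mathbb E[y\mid x]$. The excess square risk of $f$ is $\mathcal E(f)=\|f-f_*\|_{\rho_X}^2$. We observe independent pairs $(x_i,y_i)_{i=1}^m$. We write $Tf$ for the truncation of $f$ to $[-1,1]$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor, and the operator norm of a matrix.

**Hyper-kernels and MIMs.** Let $k$ be a continuous mother kernel on the unit ball of $\mathbb R^{d_*}$, with reproducing kernel Hilbert space (RKHS) $\mathcal H$. For $B\in\mathbb R^{d_*\times D}$ with $\|B\|\le1$, the hyper-kernel $k(Bx,Bx')$ has RKHS $\mathcal H_B=\{g\circ B:g\in\mathcal H\}$. Let $L_B$ be its integral operator on $L_2(\rho_X)$. For $\theta\in(0,1]$, we denote by $\mathcal P_\theta(D)$ the set of all $\rho$ such that
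$$f_*=L_B^{\theta/2}\varphi\qquad\text{for some }\|B\|\le1,\quad\|\varphi\|_{\rho_X}\le1. \tag{1}$$
This is the model of [17], normalized. For $\theta=1$ it says that $f_*=g\circ B$ with $\|g\|_{\mathcal H}\le1$.

**Linear and polynomial-time estimators.** An estimator is *linear* if $\hat f(x)=\sum_iy_ic_i(x)$, where the functions $c_i$ may depend on the training inputs, on $\rho_X$ and on independent randomness. Kernel ridge regression (KRR) is linear for any kernel and ridge parameter chosen without the labels. An estimator runs in *polynomial time* if both training and prediction take $\mathrm{poly}(m,D)$ operations. We disregard rounding. The predictor need not be a MIM.

**Partial transposition.** For Euclidean spaces $U$ and $F$, the partial transpose $\Gamma$ is the linear map on operators on $U\otimes F$ defined by $(X\otimes Y)^\Gamma=X\otimes Y^\top$. We set
$$\mathcal S=\{\sigma\succeq0:\ \operatorname{tr}\sigma\le1,\ \sigma^\Gamma=\sigma\}. \tag{2}$$
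This convex set contains $ee^\top\otimes e'e'^\top$ for all $e\in U$ and $e'\in F$ of norm at most one.

## 3 Convex hyper-kernel ridge regression

HKRR applies its linear map before the nonlinearity, which makes the problem nonconvex. We apply a constrained linear map after a nonlinear lifting of the input.

### 3.1 Convex hyper-kernels

The estimator has a depth $J\ge1$ and a regularization parameter $\lambda\in(0,1]$. We set $s=\lceil\lambda^{-1/3}\rceil$. It uses $m$ further independent inputs $\tilde x_1,\dots,\tilde x_m$, without their labels. These can be obtained by splitting the sample, which affects only constants.

Start from $U_0=\mathbb R$ and $u_0(x)=1$. For $j=1,\dots,J$, form the second moment matrix of the vectors $u_{j-1}(\tilde x_i)\otimes\tilde x_i$ in $U_{j-1}\otimes\mathbb R^D$. Let $U_j$ be the span of $s$ leading eigenvectors, or the whole space if its dimension is smaller than $s$. Define $u_j$ and $v_j$ by the orthogonal decomposition
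$$u_{j-1}(x)\otimes x=u_j(x)+v_j(x),\qquad u_j(x)\in U_j,\quad v_j(x)\perp U_j. \tag{3}$$
Each layer thus multiplies by the input, passes on the $s$ principal components, and sets the remainder aside.

Let $U=\bigoplus_{j=0}^JU_j$ and $F=\bigoplus_{j=0}^J(\mathbb R^D)^{\otimes j}$. Collect the features as
$$u(x)=\frac{(u_j(x))_{j=0}^J}{\sqrt{J+1}}\in U,\qquad v(x)=(v_j(x))_{j=1}^J\in U\otimes\mathbb R^D,\qquad \Phi(x)=\frac{(x^{\otimes j})_{j=0}^J}{\sqrt{J+1}}\in F,$$
where $v_j(x)$ occupies the block $U_{j-1}\otimes\mathbb R^D$. Put $\Psi(x)=v(x)\otimes\Phi(x)\in U\otimes\mathbb R^D\otimes F$. Let $\Psi_b(x)\in U\otimes F$, for $b=1,\dots,D$, be its slices along the middle factor. Each $\sigma\in\mathcal S$ defines a hyper-kernel
$$k_\sigma(x,x')=\langle u(x),u(x')\rangle+\sum_{b=1}^D\langle\sigma^{1/2}\Psi_b(x),\sigma^{1/2}\Psi_b(x')\rangle,$$
with RKHS $\mathcal H_\sigma$ and norm $\|\cdot\|_\sigma$. **Convex HKRR** is the problem
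$$\min_{\sigma\in\mathcal S}\ \min_{f\in\mathcal H_\sigma}\ \frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_\sigma^2. \tag{4}$$
We let $\hat f_\lambda$ be any solution whose objective is within $1/m$ of the optimum, and predict with $T\hat f_\lambda$.

### 3.2 Computing a solution

The spaces above are exponentially large, but they are never formed. In orthonormal coordinates of $U_{j-1}$, step (3) is an eigenvalue problem of size at most $sD$. Inner products of $\Phi$ are given by $(J+1)^{-1}\sum_j\langle x,x'\rangle^j$.

Let $P_0$ project $F$ onto $F_0=\operatorname{span}\{\Phi(x_i)\}_{i=1}^m$. The map $\sigma\mapsto(I\otimes P_0)\sigma(I\otimes P_0)$ sends $\mathcal S$ into itself and leaves the kernel matrix $\hat K_\sigma=(k_\sigma(x_i,x_l))_{i,l}$ unchanged. We may therefore restrict $\sigma$ to $U\otimes F_0$, which has dimension at most $(J+1)sm$.

The inner minimum in (4) equals $\lambda\,\mathbf y^\top(\hat K_\sigma+\lambda mI)^{-1}\mathbf y$. Since $\hat K_\sigma$ is affine in $\sigma$, problem (4) is the semidefinite program
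$$\min_{\sigma\in\mathcal S,\ t}\ \lambda t\qquad\text{subject to}\qquad\begin{pmatrix}\hat K_\sigma+\lambda mI&\mathbf y\\ \mathbf y^\top&t\end{pmatrix}\succeq0. \tag{5}$$
We may impose $t\le2/\lambda$, and a multiple of the identity is a strictly feasible $\sigma$. Standard methods then solve (5) to accuracy $1/m$ in time polynomial in $m$, $D$, $J$ and $1/\lambda$.

> **Algorithm 1 (Convex HKRR)**
> 1. Compute $U_1,\dots,U_J$ from the unlabeled inputs by (3).
> 2. Solve (5) on $U\otimes F_0$, obtaining $\hat\sigma$.
> 3. Set $\hat c=(\hat K_{\hat\sigma}+\lambda mI)^{-1}\mathbf y$ and return $T\big(\sum_i\hat c_ik_{\hat\sigma}(x_i,\cdot)\big)$.

### 3.3 Related approaches

Several ingredients have a history. Learning a kernel by a program of the form (5) is due to Lanckriet et al. [20]. The recursion (3) resembles the tensor-train SVD [26] and the layerwise construction of polynomial networks in [23]. Here the discarded components $v_j$ play the main role. Partial transposition is a classical test for product states [27]. Its use in (2) is a form of the sum-of-squares certificate for random third-order tensors in [4, 15], where the noise is isotropic or the entries are sampled uniformly. Our noise has a covariance dictated by an arbitrary input distribution, and (3) is what makes such a certificate applicable. Its role is analogous to that of the hypergraph decompositions used in semirandom refutation [13].

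## 4 Theoretical results for learning MIMs in polynomial time

We first bound the risk of convex HKRR (Theorem 1). We then give lower bounds for kernel methods (Theorem 2) and for polynomial-time estimators (Theorems 3 and 4). Finally, we treat general compositional models (Theorem 5).

### 4.1 Excess risk bound

**Assumption 1.** The mother kernel satisfies the following conditions.

1.1 (Analyticity). There are $R>1$ and $C_{\mathcal H}$ such that every $g\in\mathcal H$ is a power series $g(z)=\sum_\alpha c_\alpha z^\alpha$ with $\sum_\alpha|c_\alpha|R^{|\alpha|}\le C_{\mathcal H}\|g\|_{\mathcal H}$.

1.2 (Nondegeneracy). For all integers $0\le j\le L$, some $g\in\mathcal H$ satisfies $g(te_1)=t^j+O(t^{L+1})$ as $t\to0$.

The second condition is used only for lower bounds. The Gaussian kernel $e^{-\gamma\|z-z'\|^2}$ satisfies both, for every $\gamma>0$. Indeed, its RKHS has the orthonormal basis $\sqrt{(2\gamma)^{|\alpha|}/\alpha!}\;z^\alpha e^{-\gamma\|z\|^2}$. The Cauchy–Schwarz inequality gives 1.1 for any $R$, with $C_{\mathcal H}=e^{2\gamma d_*R^2}$. Condition 1.2 holds because $\mathcal H$ contains every polynomial multiple of $e^{-\gamma\|z\|^2}$.

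**Theorem 1.** *Suppose Assumption 1.1 holds. Let $m\ge2$, $J=\lceil\log_Rm\rceil$ and*
$$\lambda=\min\Big\{1,\ \max\big\{m^{-\frac3{3\theta+2}},\ (\sqrt D/m)^{\frac2{2\theta+1}}\big\}\Big\}.$$
*Then Algorithm 1 runs in polynomial time, and for every $\rho\in\mathcal P_\theta(D)$,*
$$\mathbb E\,\mathcal E(T\hat f_\lambda)\le C_1\log^7(mD)\left[m^{-\frac{3\theta}{3\theta+2}}+\Big(\frac{\sqrt D}m\Big)^{\frac{2\theta}{2\theta+1}}\right].$$
*The constant $C_1$ depends only on $R$ and $C_{\mathcal H}$. The first term dominates when $m\ge D^{3\theta+2}$.*

The proof is in Appendix A.

**Remark 1 (Origin of the exponent).** Take $\theta=1$ and $D$ small. Fitting the $r$ leading directions of the lifted data costs $r/m$. In the other directions, the noise is a random tensor of Euclidean norm about $m^{-1/2}$, which is all that a fixed kernel can use. We show that its correlation with any model in (4) of unit norm is at most about $m^{-1/2}r^{-1/4}$. The two terms balance at $r=m^{2/5}$, where both equal $m^{-3/5}$.

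**Remark 2 (Adaptivity).** The algorithm uses neither $d_*$ nor the mother kernel, apart from $R$. The degree of the polynomial bounding its running time is an absolute constant. If $\theta$ is unknown, $\lambda$ can be chosen by hold-out among the powers of two in $[m^{-2},1]$. By [14, Theorem 7.1], this changes the bound only by a constant factor.

### 4.2 Fixed kernels

The following result shows that the rate of Theorem 1 requires learning the kernel from the labels.

**Theorem 2.** *Suppose Assumption 1 holds and let $\beta>0$. There is $c>0$ such that, for all large $m$ and all $D\ge m^\beta$, every linear estimator satisfies*
$$\sup_{\rho\in\mathcal P_\theta(D)}\mathbb E\,\mathcal E(\hat f)\ge c\,m^{-\frac\theta{\theta+1}}.$$
*KRR with the kernel $(1-\langle x,x'\rangle/R^2)^{-1}$ attains this rate for every $D$.*

The proof, in Appendix B.2, uses the familiar orthogonality of parity functions, as in [1].

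### 4.3 Computational lower bound

We use the parallel pancakes problem of Diakonikolas, Kane and Stewart [9], with the pancakes slightly displaced.

Let $q\ge3$ be odd, and let $\mathrm{He}_q$ be the monic Hermite polynomial for the standard Gaussian. There is $\eta_q>0$ such that, for $0\le\eta\le\eta_q$, the equation $\mathrm{He}_q(t)=\eta$ has $q$ distinct real roots, and these roots carry a probability measure $\nu_\eta$ whose first $q-1$ moments are Gaussian. For $\eta=0$ this is Gauss–Hermite quadrature, whose weights are positive. The claim for small $\eta$ follows by continuity.

The testing problem is to decide which of two laws generated $z_1,\dots,z_N\in\mathbb R^n$.

- Under the *null* law, the $z_i$ are independent standard Gaussian vectors.
- Under the *planted* law, a unit vector $w$ is drawn uniformly. Given $w$, the $z_i$ are independent and standard Gaussian on $w^\perp$. Independently of that component, $\langle w,z_i\rangle=\sqrt{1-\tau^2}\,t_i+\tau\omega_i$, where $t_i\sim\nu_\eta$ and $\omega_i\sim N(0,1)$ are independent and $\tau=n^{-3q}$.

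For $\kappa\in\{0,1\}$ and $\delta\in(0,1)$, we take
$$\eta=\eta_q\,n^{-\kappa q/4},\qquad N=\big\lfloor n^{(1-\delta)(1+\kappa)q/2}\big\rfloor. \tag{6}$$

**Hypothesis P($\kappa$).** For every $\delta\in(0,1)$ there are infinitely many odd $q$ for which no polynomial-time test solves this problem with error probability tending to zero as $n\to\infty$.

Hypothesis P(0) is an instance of the usual conjecture that non-Gaussian component analysis with $q-1$ matching moments needs about $n^{q/2}$ samples. That conjecture is supported by statistical query and low-degree lower bounds [9, 11, 24], and by sum-of-squares lower bounds for thicker pancakes [10].

In P(1), the moments of orders $q$ to $2q-1$ also match, up to $O(\eta)$. The standard prediction is that a deviation $b$ in the $j$-th Hermite moment becomes efficiently detectable at $n^{j/2}/b^2$ samples [11, 18]. This gives the threshold $n^q$. The particular instance P(1) is formulated here, and we know of no reduction to it from a worst-case problem. Lattice attacks on pancakes [31] require exponentially small $\tau$ and do not apply.

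**Theorem 3.** *Suppose Assumption 1 and Hypothesis P(1) hold. Let $\beta>0$, $D=\lceil m^\beta\rceil$ and $\zeta>3\theta/(3\theta+2)$. Then no polynomial-time estimator satisfies*
$$\sup_{\rho\in\mathcal P_\theta(D)}\mathbb P\big(\mathcal E(\hat f)>m^{-\zeta}\big)\to0\qquad(m\to\infty). \tag{7}$$
*Under P(0) in place of P(1), the same holds for $\zeta>2\theta/(2\theta+1)$.*

By Markov's inequality, bounds in expectation with these exponents are excluded too. Since $\beta$ is arbitrary, so are bounds of the form $\mathrm{poly}(D)\,m^{-\zeta}$. The theorem covers the variable projection and alternating gradient algorithms of [17], with any latent dimension up to $D$ and polynomially many steps and restarts.

The next result is unconditional evidence for both hypotheses.

**Theorem 4.** *Fix $q$, $\kappa$ and $\delta$ in (6). Uniformly over polynomials $p(z_1,\dots,z_N)$ of degree at most $n^{\delta/2}$,*
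$$|\mathbb E_{\rm planted}\,p-\mathbb E_{\rm null}\,p|\le o(1)\sqrt{\operatorname{Var}_{\rm null}p}.$$

**Remark 3 (Finite smoothness is not enough).** If $\mathcal H$ is a Sobolev space, as for Matérn kernels, then under P(0) statement (7) fails for every $\zeta>0$. This is shown at the end of Appendix B.3.

### 4.4 Beyond multi-index models

The proof of Theorem 1 uses only one property of MIMs. A *product* of degree $j\ge0$ is a function $p(x)=\prod_{l=1}^j\langle w_l,x\rangle$ with $\|w_l\|\le1$. For $f$ on the unit ball, define
$$\|f\|_R=\inf\Big\{\sum_i|c_i|R^{\deg p_i}:\ f=\sum_ic_ip_i,\ \text{each $p_i$ a product}\Big\}.$$
The rows of $B$ have norm at most one, so Assumption 1.1 gives
$$\|g\circ B\|_R\le C_{\mathcal H}\|g\|_{\mathcal H}. \tag{8}$$

This norm is submultiplicative. Hence, if $G(z)=\sum_\alpha c_\alpha z^\alpha$ is entire, then
$$\|G(f_1,\dots,f_d)\|_R\le\sum_\alpha|c_\alpha|\prod_i\|f_i\|_R^{\alpha_i}.$$
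Consider a network of fixed depth with an entire activation, such as erf, GELU or sine. Suppose its biases are bounded, its first-layer rows are bounded in $\ell_2$, and its later rows are bounded in $\ell_1$. Its norm is then bounded independently of $D$ and of the widths. The same holds for hierarchical compositions, of bounded depth and in-degree, of functions in a ball of the Gaussian RKHS. For the unit ball of $\|\cdot\|_R$ we obtain the exponent in every dimension.

**Theorem 5.** *Let $R>1$, $\beta>0$ and $D=\lceil m^\beta\rceil$. Over all $\rho$ with $\|f_*\|_R\le1$, a polynomial-time estimator has expected excess risk $O(m^{-\zeta(\beta)}\log^7m)$, where*
$$\zeta(\beta)=\begin{cases}3/5,&\beta\le1/5,\\ (2-\beta)/3,&1/5\le\beta\le1/2,\\ 1/2,&\beta\ge1/2.\end{cases}$$
*For $\beta\ge1/5$, no estimator has a larger exponent. For $\beta<1/5$, no polynomial-time estimator has a larger exponent, provided P(1) holds.*

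The upper bound holds for any fixed bound on $\|f_*\|_R$, with a different constant.

### 4.5 Comparison with other works

The distribution-free bounds of [2, 17, 29] concern global minimizers for which no efficient algorithm is known. The subspace recovery results of [7] also concern global minimizers. Sharp computational thresholds for index models are known for Gaussian and spherically symmetric inputs [8, 18, 21], and kernel-based subspace recovery has been analyzed on the hypercube [33]. These works rely on an orthogonal basis adapted to the inputs, which is not available here. For arbitrary inputs, single-index models with a monotone link can be learned efficiently [19].

For general analytic links and arbitrary inputs, the polynomial-time guarantees known to us embed the class into one fixed RKHS [30, 32]. They allow other losses and misspecified models, and their rate is $m^{-1/2}$. Theorems 1 and 5 appear to be the first improvement of this exponent for regression. Fast rates from sum-of-squares relaxations were obtained in [12] for third-order tensor completion, together with a lower bound for improper learning.

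Our reduction hides the target in the input distribution, an idea used for sparse regression in [6]. It was also suggested by the threshold $n^q$, rather than $n^{q/2}$, for refuting random polynomial equations of degree $q$ [16].

## 5 Conclusion

For MIMs with analytic links, learning the kernel gives a polynomial gain that needs neither regular inputs nor nonconvex optimization. Convex HKRR improves the exponent from $1/2$ to $3/5$. Under Hypothesis P(1), the further gain achieved by the global HKRR minimizer is out of reach in polynomial time.

Some questions remain. We have not determined the exponent for MIMs alone when $m<D^{3\theta+2}$. It would be valuable to derive P(1) from a more established assumption. Finally, program (5) is large, and we do not know whether gradient training of a standard architecture attains the same rate.

## Appendix A. Preliminary lemmas and error bounds for Theorem 1

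In this appendix $C$ is an absolute constant that may change from line to line, and $\omega,\omega'$ are independent standard Gaussian vectors.

### A.1 The hypothesis space

By (3), $\|v_j(x)\|^2\le\|u_{j-1}(x)\|^2-\|u_j(x)\|^2$ on the unit ball. Summing over $j$ shows that $\|v(x)\|\le1$. Thus $u(x)$, $v(x)$, $\Phi(x)$ and $\Psi(x)$ all have norm at most one.

Define $\Omega(f)=\inf_{\sigma\in\mathcal S}\|f\|_\sigma$. Problem (4) is least squares with penalty $\lambda\Omega(f)^2$. Since $k_\sigma(x,x)\le2$, we have $|f(x)|\le\sqrt2\,\Omega(f)$.

**Lemma 1.** *$\Omega$ is a norm on $\bigcup_\sigma\mathcal H_\sigma$. Every product $p$ of degree at most $J$ satisfies $\Omega(p)\le(J+1)^{3/2}$.*

*Proof.* We have $\|f\|_\sigma\le1$ if and only if the kernel $k_\sigma-f\otimes f$ is positive semidefinite. The map $\sigma\mapsto k_\sigma$ is affine, and $f\mapsto f\otimes f$ is convex in the semidefinite order. The union of the unit balls of the $\mathcal H_\sigma$ is therefore convex. It is also symmetric and uniformly bounded, and $\Omega$ is its gauge.

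Induction on (3) gives, for $j\le J$,
$$x^{\otimes j}=u_j(x)+\sum_{l=1}^jv_l(x)\otimes x^{\otimes(j-l)}.$$
Let $p(x)=\langle w_1\otimes\dots\otimes w_j,x^{\otimes j}\rangle$. Let $e_l$ be the projection of $w_1\otimes\dots\otimes w_l$ onto $U_l$, and let $e'_l=w_{l+1}\otimes\dots\otimes w_j\in F$. Since $v_l(x)\in U_{l-1}\otimes\mathbb R^D$,
$$p(x)=\sqrt{J+1}\Big[\langle e_j,u(x)\rangle+\sum_{l=1}^j\langle e_{l-1}\otimes w_l\otimes e'_l,\Psi(x)\rangle\Big].$$
The first term in brackets has norm at most one in every $\mathcal H_\sigma$. The $l$-th term of the sum equals $\sum_b(w_l)_b\langle e_{l-1}\otimes e'_l,\Psi_b(x)\rangle$. It has norm at most $\|w_l\|\le1$ in $\mathcal H_\sigma$ for $\sigma=e_{l-1}e_{l-1}^\top\otimes e'_le_l'^\top\in\mathcal S$. The triangle inequality finishes the proof. ∎

### A.2 Gaussian tensors with arbitrary covariance

For $Z\in U\otimes\mathbb R^D\otimes F$ with slices $Z_b$, define the seminorm
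$$\|Z\|_{\mathcal S}=\max_{\sigma\in\mathcal S}\Big(\sum_b\langle Z_b,\sigma Z_b\rangle\Big)^{1/2}.$$
Number the three factors $1,2,3$. For an operator $\Sigma$ on their product and $S\subset\{1,2,3\}$, let $\Sigma_S$ be the partial trace over the factors outside $S$. Partial traces preserve the semidefinite order. Put $\ell=\log(3\dim(U\otimes\mathbb R^D\otimes F))$. Since $\dim U\le\dim F\le(2D)^J$, we have $\ell\le CJ\log(2D)$.

We use the iterated noncommutative Khintchine inequality, which goes back to Haagerup and Pisier, in the form of [3, Theorem 2.4]. For $d\times d$ matrices $X_{il}$ with $1\le i,l\le n$,
$$\mathbb E\Big\|\sum_{i,l}\omega_i\omega'_lX_{il}\Big\|\le C\log(d+n)\max\|\mathbf X\|. \tag{9}$$
The maximum is over the four block matrices $\mathbf X$ with blocks $X_{il}$ in which each of $i$ and $l$ is either a row index or a column index.

**Lemma 2.** *If $Z$ is centered Gaussian with covariance $\Sigma$, then*
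$$\mathbb E\|Z\|_{\mathcal S}^2\le\|\Sigma_{13}\|+C\ell\Big(\|\Sigma_{12}\|+\|\Sigma_{23}\|+\sqrt{\|\Sigma_{12}\|\,\|\Sigma_3\|}\Big).$$

*Proof.* Let $G(Z)=\sum_bZ_bZ_b^\top$, so that $\mathbb EG(Z)=\Sigma_{13}$. For $\sigma\in\mathcal S$ and any operator $M$, we have $\operatorname{tr}(\sigma M)=\operatorname{tr}(\sigma M^\Gamma)\le\|M^\Gamma\|$. Hence
$$\|Z\|_{\mathcal S}^2\le\|\Sigma_{13}\|+\|(G(Z)-\Sigma_{13})^\Gamma\|.$$
Let $Z'$ be an independent copy of $Z$. Then $Y=(Z+Z')/\sqrt2$ and $Y'=(Z-Z')/\sqrt2$ are also independent copies, and $G(Z)-G(Z')=\sum_b(Y_bY_b'^\top+Y'_bY_b^\top)$. By Jensen's inequality,
$$\mathbb E\|(G(Z)-\Sigma_{13})^\Gamma\|\le2\,\mathbb E\Big\|\Big(\sum_bY_bY_b'^\top\Big)^\Gamma\Big\|.$$

Using the eigendecomposition of $\Sigma$, write $Y_{abc}=\sum_i\omega_iA_{iabc}$ and $Y'_{abc}=\sum_l\omega'_lA_{labc}$. The last matrix is then $\sum_{i,l}\omega_i\omega'_lX_{il}$, where
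$$X_{il}[(a,c'),(a',c)]=\sum_bA_{iabc}A_{la'bc'}.$$
Two facts bound the block matrices in (9).

First, flatten $A$ with the indices in $S$ on one side, and $i$ and the remaining indices on the other. The resulting matrix has norm $\|\Sigma_S\|^{1/2}$.

Second, suppose $H[(x,x'),(y,y')]=\sum_bM[x,(y,b)]\,M'[(b,x'),y']$. Then $H=(M\otimes I)(I\otimes M')$, so $\|H\|\le\|M\|\|M'\|$. We may thus place $b$ among the row indices of either factor and among the column indices of the other.

The table lists our choices, written as (rows; columns).

| $i$ | $l$ | First factor | Second factor | Bound on $\lVert\mathbf X\rVert$ |
|---|---|---|---|---|
| row | row | $(i,a,b\,;\,c)$ | $(l,c'\,;\,a',b)$ | $\lVert\Sigma_3\rVert^{1/2}\lVert\Sigma_{12}\rVert^{1/2}$ |
| column | column | $(a,b\,;\,i,c)$ | $(c'\,;\,l,a',b)$ | $\lVert\Sigma_{12}\rVert^{1/2}\lVert\Sigma_3\rVert^{1/2}$ |
| row | column | $(i,a\,;\,b,c)$ | $(b,c'\,;\,l,a')$ | $\lVert\Sigma_{23}\rVert$ |
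| column | row | $(a,b\,;\,i,c)$ | $(l,c'\,;\,a',b)$ | $\lVert\Sigma_{12}\rVert$ |

The claim follows from (9). ∎

**Lemma 3.** *If in addition $\operatorname{tr}\Sigma\le1$, $\|\Sigma\|\le1/r$ and $\|\Sigma_{12}\|\le\alpha$, then*
$$\mathbb E\|Z\|_{\mathcal S}^2\le C\ell^3\Big(\frac{D+\dim U}r+\alpha+\frac1{\sqrt r}\Big).$$

*Proof.* Order the eigenvalues of $\Sigma_{12}$ decreasingly. The $i$-th is at most $1/i$. For $t\ge0$, let $E_t$ project onto the eigenvectors with $2^t\le i<2^{t+1}$. Then $Z$ is the sum of at most $C\ell$ Gaussian tensors $Z^t=(E_t\otimes I)Z$.

The covariance $\Sigma^t$ of $Z^t$ satisfies $\Sigma^t\preceq r^{-1}E_t\otimes I\preceq r^{-1}I$ and $\Sigma^t_{12}=E_t\Sigma_{12}E_t$. Taking partial traces,
$$\|\Sigma^t_{13}\|\le\frac Dr,\qquad\|\Sigma^t_{23}\|\le\frac{\dim U}r,\qquad\|\Sigma^t_3\|\le\frac{2^t}r,\qquad\|\Sigma^t_{12}\|\le\min\{\alpha,2^{-t}\}.$$
In particular, $\|\Sigma^t_{12}\|\|\Sigma^t_3\|\le1/r$. Apply Lemma 2 to each $Z^t$ and use the triangle inequality in $L_2$. ∎

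### A.3 Complexity of the class on a sample

In Sections A.3 to A.5 we assume $m^{-3/2}\le\lambda\le1$, and we set
$$r=\big\lceil\lambda^{-2/3}+\sqrt{D/\lambda}\,\big\rceil,\qquad\bar\Lambda=J^4\log^3(2mD)\,r.$$
Consider points $x_1,\dots,x_n$ with $n\in\{m,2m\}$. We identify functions with their vectors of values, and write $\langle f,h\rangle_n=\frac1n\sum_if_ih_i$, with norm $\|\cdot\|_n$.

Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the span of two families: the vectors $(\langle e,u(x_i)\rangle)_i$ for $e\in U$, and $\min\{r,n\}$ leading eigenvectors of the Gram matrix of the $\Psi(x_i)$. Define
$$W(\xi)=\sup_{\Omega(f)\le1}\langle(I-P)\xi,f\rangle_n,\qquad\alpha=\Big\|\frac1n\sum_iv(x_i)v(x_i)^\top\Big\|,\qquad\Lambda=\bar\Lambda\Big(1+\frac\alpha{J\lambda r}\Big).$$

**Lemma 4.**

(a) *We have $\operatorname{rank}P\le CJr$ and $n\,\mathbb E_\omega W(\omega)^2\le C\lambda\Lambda$.*

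(b) *The set $\{f:\Omega(f)\le1\}$ has a $\sqrt\lambda$-cover $\mathcal N\subset\mathbb R^n$ in the norm $\|\cdot\|_n$ with $\log|\mathcal N|\le C\Lambda$.*

(c) *If the $x_i$ are drawn from $\rho_X$, independently of each other and of the $\tilde x_i$, then $\mathbb E\Lambda\le4\bar\Lambda$.*

*Proof.* (a) The rank is at most $r+(J+1)s\le CJr$. A function with $\|f\|_\sigma\le1$ has the form
$$f(x)=\langle e,u(x)\rangle+\sum_b\langle h_b,\sigma^{1/2}\Psi_b(x)\rangle,\qquad\sum_b\|h_b\|^2\le1.$$
The first term is annihilated by $I-P$. Let $A$ be the matrix with columns $n^{-1/2}\Psi(x_i)$, and let $Z=A(I-P)\omega$. The Cauchy–Schwarz inequality gives $\sqrt n\,W(\omega)\le\|Z\|_{\mathcal S}$.

The covariance of $Z$ is $\Sigma=A(I-P)A^\top\preceq AA^\top$. Hence $\operatorname{tr}\Sigma\le1$, and $\|\Sigma_{12}\|\le\alpha$ because $\|\Phi(x_i)\|\le1$. By the choice of $P$, the norm $\|\Sigma\|$ is at most the $(r+1)$-th eigenvalue of $A^\top A$, which is at most $1/r$. The definitions of $r$ and $s$ give
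$$D/r\le\lambda r,\qquad r^{-1/2}\le\lambda r,\qquad s/r\le2\lambda r.$$
Lemma 3 now yields $\mathbb E\|Z\|_{\mathcal S}^2\le C\ell^3(J\lambda r+\alpha)\le C\lambda\Lambda$.

(b) We cover the vectors $Pf$ and $(I-P)f$ separately, each at radius $\sqrt\lambda/2$. The former lie in a ball of radius $\sqrt2$ in a space of dimension at most $CJr$. Their log-covering number is at most $CJr\log(2m)$. By Sudakov's inequality [22, Theorem 3.18], that of the latter is at most $Cn(\mathbb EW(\omega))^2/\lambda\le C\Lambda$.

(c) The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Thus $\alpha\le\sum_j\|\frac1n\sum_iv_j(x_i)v_j(x_i)^\top\|$. By (3), $v_j(x)=Q_jx^{\otimes j}$, where $Q_j$ projects onto the orthogonal complement of $U_j$ in $U_{j-1}\otimes\mathbb R^D$.

Let $M_j$ and $\tilde M_j$ be the empirical second moment matrices of $x^{\otimes j}$ on the $x_i$ and on the $\tilde x_i$. The space $U_j$ contains $s$ leading eigenvectors of a matrix of trace at most one, so $\|Q_j\tilde M_jQ_j\|\le1/s\le\lambda^{1/3}$. The matrices $M_j$ and $\tilde M_j$ are independent averages with the same mean, of terms with Frobenius norm at most one. Therefore $\mathbb E\|M_j-\tilde M_j\|_{\rm F}\le\sqrt{2/m}\le\sqrt2\,\lambda^{1/3}$. It follows that $\mathbb E\alpha\le3J\lambda^{1/3}\le3J\lambda r$. ∎

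### A.4 Estimation error on the sample

Write $\Delta(f)=\|f-f_*\|_m^2+\lambda\Omega(f)^2$.

**Lemma 5.** *For every deterministic $f_0$, we have $\mathbb E\Delta(\hat f_\lambda)\le4\,\mathbb E\Delta(f_0)+C\bar\Lambda/m$.*

*Proof.* Let $\xi_i=y_i-f_*(x_i)$. Near-optimality in (4) gives
$$\Delta(\hat f_\lambda)\le\Delta(f_0)+2\langle\xi,\hat f_\lambda-f_0\rangle_m+1/m.$$
Put $V=\|P\xi\|_m^2+W(\xi)^2/\lambda$. For every $f$,
$$\langle\xi,f\rangle_m\le\|P\xi\|_m\|f\|_m+W(\xi)\Omega(f)\le\sqrt V\,\big(\|f\|_m^2+\lambda\Omega(f)^2\big)^{1/2}.$$
For $f=\hat f_\lambda-f_0$, the last factor is at most $\Delta(\hat f_\lambda)^{1/2}+\Delta(f_0)^{1/2}$. Young's inequality then gives $\Delta(\hat f_\lambda)\le4\Delta(f_0)+6V+2/m$.

Given all inputs, the $\xi_i$ are independent, centered and bounded by $2$, with variance at most one. Hence $\mathbb E_\xi\|P\xi\|_m^2\le\operatorname{rank}P/m$. Since $W$ is a seminorm, symmetrization, contraction and the comparison of Rademacher with Gaussian averages [22, Chapters 4 and 6] give $\mathbb E_\xi W(\xi)^2\le8\pi\,\mathbb E_\omega W(\omega)^2$. Parts (a) and (c) of Lemma 4 yield $\mathbb EV\le C\bar\Lambda/m$. ∎

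### A.5 Estimation error off the sample

**Lemma 6.** *We have $\mathbb E\,\mathcal E(T\hat f_\lambda)\le C\,\mathbb E\Delta(\hat f_\lambda)+C\bar\Lambda/m$.*

*Proof.* Draw $m$ independent pairs of independent inputs. In each pair, let a fair coin select the training input $x_i$, and call the other $x'_i$. Let $\|\cdot\|_{m'}$ be the empirical norm on the $x'_i$. These points are independent of $\hat f_\lambda$. So $\hat h=T\hat f_\lambda-f_*$ satisfies $\mathbb E\,\mathcal E(T\hat f_\lambda)=\mathbb E\|\hat h\|_{m'}^2$.

Take the cover $\mathcal N$ of Lemma 4(b) for all $2m$ points, chosen before the coins are tossed. Let $b_l=2^{-l}\sqrt{2/\lambda}$ for $0\le l\le\lceil\log_2m\rceil$, and set
$$\mathcal G=\{T(b_lf)-f_*:\ f\in\mathcal N,\ 0\le l\le\lceil\log_2m\rceil\}\subset[-2,2]^{2m}.$$
Then $\log|\mathcal G|\le C\Lambda$. Define $M=\max_{h\in\mathcal G}(\|h\|_{m'}^2-3\|h\|_m^2)$.

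Fix $h\in\mathcal G$ and condition on everything but the coins. Then $h(x'_i)^2-3h(x_i)^2=2\varepsilon_id_i-S_i$, where the $\varepsilon_i$ are independent signs, and $S_i$ and $d_i$ are the sum and the absolute difference of the two squares. Since $d_i^2\le4S_i$,
$$\mathbb E\exp\big((2\varepsilon_id_i-S_i)/8\big)\le\exp\big(d_i^2/32-S_i/8\big)\le1.$$
Therefore $\mathbb Ee^{mM/8}\le|\mathcal G|$, and the conditional expectation of $M$ is at most $8\log|\mathcal G|/m$. By Lemma 4(c), $\mathbb EM\le C\bar\Lambda/m$.

Comparison with $f=0$ in (4) gives $\lambda\Omega(\hat f_\lambda)^2\le2$. Take the largest $l$ with $\Omega(\hat f_\lambda)\le b_l$. Then
$$\epsilon^2:=\lambda b_l^2\le4\lambda\Omega(\hat f_\lambda)^2+2/m.$$
Since $T$ is a contraction, some $h\in\mathcal G$ is within squared distance $2\epsilon^2$ of $\hat h$ on each half of the points. Consequently,
$$\|\hat h\|_{m'}^2\le2\|h\|_{m'}^2+4\epsilon^2\le2M+6\|h\|_m^2+4\epsilon^2\le2M+12\|\hat h\|_m^2+28\epsilon^2.$$
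Finally, $\|\hat h\|_m\le\|\hat f_\lambda-f_*\|_m$ because $|f_*|\le1$. Taking expectations proves the claim. ∎

### A.6 Basic error bound and proof of Theorem 1

The following oracle inequality needs no assumption on $f_*$.

**Theorem 6.** *Let $R>1$, $\lambda\in(0,1]$ and $R^{-2J}\le\lambda$. For every $\rho$,*
$$\mathbb E\,\mathcal E(T\hat f_\lambda)\le C\inf_f\big\{\mathcal E(f)+J^3\lambda\|f\|_R^2\big\}+CJ^4\log^3(2mD)\,\frac{\lambda^{-2/3}+\sqrt{D/\lambda}}m.$$

*Proof.* The left side is at most $4$, so we may assume $\lambda\ge m^{-3/2}$. Write $f=\sum_ic_ip_i$ with $\sum_i|c_i|R^{\deg p_i}\le2\|f\|_R$, and let $f_0$ keep the terms of degree at most $J$. Then $|f-f_0|\le2R^{-J}\|f\|_R\le2\sqrt\lambda\,\|f\|_R$ on the unit ball. Lemma 1 gives $\Omega(f_0)\le2(J+1)^{3/2}\|f\|_R$, whatever the $\tilde x_i$ are. Thus $\mathbb E\Delta(f_0)\le2\mathcal E(f)+CJ^3\lambda\|f\|_R^2$. Apply Lemmas 5 and 6. ∎

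*Proof of Theorem 1.* Recall that $L_B^{1/2}$ maps the unit ball of $L_2(\rho_X)$ onto that of $\mathcal H_B$, up to null sets. Hence $L_B(L_B+\lambda I)^{-1}f_*=g\circ B$ for some $g\in\mathcal H$ with
$$\mathcal E(g\circ B)+\lambda\|g\|_{\mathcal H}^2\le\big\langle f_*,\lambda(L_B+\lambda I)^{-1}f_*\big\rangle_{\rho_X}\le\sup_{t\ge0}\frac{\lambda t^\theta}{t+\lambda}\le\lambda^\theta. \tag{10}$$
By (8), the infimum in Theorem 6 is at most $(1+J^3C_{\mathcal H}^2)\lambda^\theta$.

If $\lambda=1$, the claimed bound is trivial. Otherwise the choice of $\lambda$ gives $\lambda^{-2/3}/m\le\lambda^\theta$ and $\sqrt{D/\lambda}/m\le\lambda^\theta$. Moreover $R^{-2J}\le m^{-2}\le\lambda$, so Theorem 6 applies and gives the risk bound. The running time follows from Section 3.2, since $1/\lambda\le m^{3/2}$. ∎

## Appendix B. Proofs of the other results in Section 4

Constants may now depend on the mother kernel and on $\theta$, $q$, $\delta$ and $R$, but not on $m$, $n$ or $D$. We embed $\mathbb R^n$ in $\mathbb R^D$ by padding with zeros.

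### B.1 Two preliminary lemmas

**Lemma 7.** *Let $g\in\mathcal H$, let $w$ be a unit vector, and put $f(x)=g(\langle w,x\rangle e_1)$. If $\|f\|_{\rho_X}\le2$ and $0<\mu\le\frac12\|g\|_{\mathcal H}^{-\theta}$, then $f_*=\mu f$ satisfies (1).*

*Proof.* Let $B=e_1w^\top$. Write $f=L_B^{1/2}\psi$ with $\|\psi\|_{\rho_X}\le\|g\|_{\mathcal H}$. Then (1) holds with $\varphi=\mu L_B^{(1-\theta)/2}\psi$. Indeed, Hölder's inequality in an eigenbasis of $L_B$ gives $\|\varphi\|_{\rho_X}\le\mu\|\psi\|_{\rho_X}^\theta\|f\|_{\rho_X}^{1-\theta}\le1$. ∎

**Lemma 8.** *Let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs, and let $0<\mu\le1/2$. Let $\mathcal D$ consist of $m$ pairs $(i,y)$, independent given the signs, where $i$ is uniform in $\{1,\dots,N\}$ and $y\in\{\pm1\}$ has mean $\mu\varepsilon_i$. Given $\mathcal D$ the signs are independent, and*
$$\mathbb E\big|\mathbb E[\varepsilon_i\mid\mathcal D]\big|\le\mu\sqrt{2m/N}.$$

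*Proof.* The likelihood factorizes over $i$, which gives independence. Suppose index $i$ is drawn $m_i$ times. Given the indices, the left side is the total variation distance between the laws of these $m_i$ labels under $\varepsilon_i=1$ and $\varepsilon_i=-1$. Each label contributes a Kullback–Leibler divergence of $\mu\log\frac{1+\mu}{1-\mu}\le4\mu^2$. By Pinsker's inequality the distance is at most $\mu\sqrt{2m_i}$. Conclude by Jensen's inequality, since $\mathbb Em_i=m/N$. ∎

### B.2 Fixed kernels: proof of Theorem 2

Fix an integer $q>1/\beta$ and let $n=\lceil m^{1/(q(1+\theta))}\rceil$. Then $n\le D$ for large $m$. Let $x$ be uniform on $\{\pm n^{-1/2}\}^n$. The $N=\binom nq$ parities $\chi_S(x)=\prod_{i\in S}\sqrt n\,x^{(i)}$ with $|S|=q$ are orthonormal, where $x^{(i)}$ denotes the $i$-th coordinate.

We first express the parities as MIMs. Let $h=(qn)^{-1/2}$ and $w_S=\mathbf 1_S/\sqrt q$. If $x$ has $l$ negative coordinates in $S$, then $\langle w_S,x\rangle=h(q-2l)$ and $\chi_S(x)=(-1)^l$. Take $g_0,\dots,g_q$ from Assumption 1.2 with $L=q$. As $h\to0$, the matrix $\big(h^{-j}g_j(h(q-2l)e_1)\big)_{j,l=0}^q$ converges to an invertible Vandermonde matrix. Hence some $g$ with $\|g\|_{\mathcal H}\le Cn^{q/2}$ satisfies $g(\langle w_S,x\rangle e_1)=\chi_S(x)$.

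Let $\mu=cn^{-q\theta/2}$ and $y=\mu\chi_S(x)+\xi$, with $\xi$ uniform on $\{\pm1/2\}$. For small $c$, Lemma 7 shows that this distribution lies in $\mathcal P_\theta(D)$. Since $m\le n^{q(1+\theta)}$, we can also ensure $\mu^2m\le N/4$.

Condition on the inputs and on the estimator's randomness. The estimator is then a linear map $A:\mathbb R^m\to L_2(\rho_X)$ that does not depend on $S$. Put $b_S=\|A^*\chi_S\|$, so that $\sum_Sb_S^2\le\|A\|_{\rm HS}^2$. The vector $(\chi_S(x_i))_i$ has norm $\sqrt m$, so the component of $\mathbb E_\xi\hat f$ along $\chi_S$ is at most $\mu\sqrt m\,b_S$. The bias–variance decomposition gives
$$\mathbb E_\xi\,\mathcal E(\hat f)\ge\mu^2(1-\sqrt m\,b_S)_+^2+\tfrac14\|A\|_{\rm HS}^2\ge\tfrac12\mu^2-\mu^2mb_S^2+\tfrac14\|A\|_{\rm HS}^2.$$
The average of the right side over $S$ is at least $\mu^2/2$, which is of order $m^{-\theta/(1+\theta)}$.

For the upper bound, the stated kernel has feature map $(R^{-j}x^{\otimes j})_{j\ge0}$. Its RKHS norm is therefore at most $\|\cdot\|_R$. By [25], KRR with a bounded kernel and $\lambda\ge1/m$ has expected excess risk at most
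$$C\Big(\inf_f\{\mathcal E(f)+\lambda\|f\|_{\rm RKHS}^2\}+\frac1{\lambda m}\Big).$$
Use (8) and (10) with $\lambda=m^{-1/(1+\theta)}$. ∎

### B.3 Reduction from pancakes: proof of Theorem 3

Assume P($\kappa$), and suppose that a polynomial-time estimator satisfies (7). The two cases of the theorem read $\zeta>\theta(2+\kappa)/(\theta(2+\kappa)+1+\kappa)$. Choose $\delta\le1/2$ so small that
$$\zeta':=\frac{\theta(2+\kappa)}{\theta(2+\kappa)+(1-\delta)(1+\kappa)}<\zeta.$$
We construct a successful test for every odd $q>\max\{2,4/\beta\}$, contradicting the hypothesis.

*The link function.* Let $h=1/(2\sqrt n)$ and write $\mathrm{He}_q(t)=\sum_jc_jt^j$. Take $g_0,\dots,g_q$ from Assumption 1.2 with $L=7q$, and put $g=\eta^{-1}\sum_jc_jh^{-j}g_j$. Then, uniformly for bounded $t$,
$$\|g\|_{\mathcal H}\le Cn^{(2+\kappa)q/4},\qquad g(hte_1)=\mathrm{He}_q(t)/\eta+O(n^{-11q/4}). \tag{11}$$
With $c$ small enough for Lemma 7, set
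$$\mu=c\,n^{-\theta(2+\kappa)q/4},\qquad m=\Big\lceil\frac N{\mu^2\log n}\Big\rceil.$$
Then $m=O(n^{5q/2})$ and $\mu^2m/N\to0$. Also $\mu^2=m^{-\zeta'+o(1)}$, so $m^{-\zeta}=o(\mu^2)$. For large $n$ we have $m\ge n^{q/4}$, and hence $D=\lceil m^\beta\rceil\ge n$.

*The test.* Given $z_1,\dots,z_N$, draw independent uniform signs $\varepsilon_i$ and set $\bar x_i=h\varepsilon_iz_i$. If some $\bar x_i$ lies outside the unit ball, answer "null". Under both laws this has probability $o(1)$.

Otherwise generate $\mathcal D$ as in Lemma 8, replace each index $i$ by the point $\bar x_i$, and run the estimator on these $m$ pairs. Compute
$$V=\frac1N\sum_{i=1}^N\varepsilon_i\operatorname{sign}\hat f(\bar x_i),$$
and answer "planted" if $V>1/2$. This takes time polynomial in $n$.

*The null law.* By symmetry of the Gaussian, the points $\bar x_i$ are independent of the signs. Condition on these points, on $\mathcal D$ and on the estimator's randomness. By Lemma 8, the conditional variance of $V$ is at most $1/N$, and its conditional mean has expected absolute value at most $\mu\sqrt{2m/N}\to0$. Thus $V\to0$ in probability.

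*The planted law.* With probability $1-o(1)$, all $|\omega_i|\le\log n$. On this event, $\langle w,z_i\rangle=t_i+O(\tau\log n)$. Since $\mathrm{He}_q$ is odd and $\mathrm{He}_q(t_i)=\eta$, equation (11) gives
$$g(\langle w,\bar x_i\rangle e_1)=\varepsilon_i+O(n^{-11q/4}\log n)\qquad\text{for all }i. \tag{12}$$
Condition on $w$, the points and the signs. Let $\rho$ be the law in which $x$ is uniform on the $\bar x_i$ and $y\in\{\pm1\}$ has mean $\mu g(\langle w,x\rangle e_1)$. By Lemma 7, $\rho\in\mathcal P_\theta(D)$.

By (12), the simulated training set is within total variation $O(mn^{-11q/4}\log n)=o(1)$ of $\rho^m$. So (7) gives $\mathcal E(\hat f)\le m^{-\zeta}=o(\mu^2)$ with probability $1-o(1)$. Each $i$ with $\operatorname{sign}\hat f(\bar x_i)\ne\varepsilon_i$ contributes at least $\mu^2/(4N)$ to $\mathcal E(\hat f)$. Thus $V\to1$ in probability, and the test succeeds. ∎

*Proof of Remark 3.* Take $\kappa=0$ and $\delta=1/2$, and suppose $\|g\|_{\mathcal H}\le C\|g\|_{C^p}$ for some integer $p$. The support of $\nu_\eta$ does not depend on $n$, and it is disjoint from its reflection. Choose a smooth compactly supported $\psi$ equal to $1$ near the support and to $-1$ near the reflection. Run the same reduction with $g(z)=\psi(z^{(1)}/h)$, which has norm $O(n^{p/2})$, and with $\mu=cn^{-\theta p/2}$. Now (12) holds with no error term, and $\zeta'=\theta p/(\theta p+q/4)$. This is smaller than any given $\zeta>0$ for all large $q$. ∎

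### B.4 Low-degree tests: proof of Theorem 4

The computation follows the standard pattern of [24]. Let $H_j=\mathrm{He}_j/\sqrt{j!}$. Given $w$, one sample has likelihood ratio $\sum_jb_jH_j(\langle w,z\rangle)$, where $b_j=(1-\tau^2)^{j/2}\,\mathbb E_{\nu_\eta}H_j$. We have $b_0=1$, and $b_j=0$ for $0<j<q$. Cramér's inequality $|H_j(t)|\le Ce^{t^2/4}$ gives $|b_j|\le C$ for all $j$.

For $q\le j<2q$, write $H_j=(\mathrm{He}_q-\eta)A+A'$, where $A$ and $A'$ have degree less than $q$ and bounded coefficients. The first term vanishes on the support of $\nu_\eta$, and $A$ is orthogonal to $\mathrm{He}_q$. Hence
$$\mathbb E_{\nu_\eta}H_j=\mathbb E_{N(0,1)}A'=\eta\,\mathbb E_{N(0,1)}A,$$
so $|b_j|\le C\eta$ in this range.

Let $d=n^{\delta/2}$ and $\epsilon=\sqrt{d/n}$. Let $\mathcal L$ be the projection of the full likelihood ratio onto polynomials of degree at most $d$, in $L_2$ of the null law. For independent uniform unit vectors $w,w'$ and $j\le d$, we have $0\le\mathbb E\langle w,w'\rangle^j\le(j/n)^{j/2}\le\epsilon^j$. Under the null law, $\mathbb E[H_j(\langle w,z\rangle)H_l(\langle w',z\rangle)]=\delta_{jl}\langle w,w'\rangle^j$. Therefore
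$$\|\mathcal L\|^2=\sum_{j_1+\dots+j_N\le d}\mathbb E\langle w,w'\rangle^{j_1+\dots+j_N}\prod_ib_{j_i}^2\le\Big(\sum_jb_j^2\epsilon^j\Big)^N\le\exp\big(CN(\eta^2\epsilon^q+\epsilon^{2q})\big).$$
By (6), both $N\eta^2\epsilon^q$ and $N\epsilon^{2q}$ are $O(n^{-\delta q/4})$. Hence $\|\mathcal L-1\|^2=\|\mathcal L\|^2-1\to0$. The difference of expectations in the theorem equals $\langle\mathcal L-1,\,p-\mathbb E_{\rm null}\,p\rangle$, and the Cauchy–Schwarz inequality concludes. ∎

### B.5 Compositional models: proof of Theorem 5

For $\beta\le1/2$, the upper bound is Theorem 6 with $f=f_*$ and the parameters of Theorem 1 for $\theta=1$. For $\beta\ge1/2$, use KRR as in Section B.2.

For $\beta<1/5$, repeat Section B.3 with the Gaussian mother kernel and $\theta=\kappa=1$. By (8) and (11), its regression functions satisfy $\|f_*\|_R\le1$ when $c$ is small.

For $1/5\le\beta\le1/2$, let $n=\lfloor D/2\rfloor$ and $p=\min\{n,\lceil(m/D^2)^{1/3}\rceil\}$. Then $p$ is of order $(m/D^2)^{1/3}$. Let $x$ be uniform on the $N=pn$ points $(e_a+e_{n+b})/\sqrt2$, where $a\le p$, $b\le n$ and $(e_i)$ is the standard basis. For independent uniform signs $\varepsilon_{ab}$, put
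$$f_*(x)=\frac cp\sum_{a\le p}x^{(a)}\sum_{b\le n}\frac{\varepsilon_{ab}}{\sqrt n}\,x^{(n+b)},$$
and take $y\in\{\pm1\}$ with mean $f_*(x)$. Then $\|f_*\|_R\le cR^2$, and the values of $f_*$ on the support are $\mu\varepsilon_{ab}$ with $\mu=c/(2p\sqrt n)$.

For small $c$ we have $\|f_*\|_R\le1$ and $\mu\sqrt{2m/N}\le1/2$. By Lemma 8, any estimator then has the wrong sign at each point with probability at least $1/4$. Its expected excess risk is at least $\mu^2/4$, which is of order $D^{1/3}m^{-2/3}$, that is, $m^{-(2-\beta)/3}$.

For $\beta>1/2$, apply this construction to the first $\lceil\sqrt m\rceil$ coordinates. ∎
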